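\documentclass[twocolumn]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Bd}{\mathrm{Bd}}
\newcommand{\Mbar}{\overline{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Counting the Hidden Variables Behind a Covariance Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed acyclic graph (DAG) can be faithful to the zeros of a covariance matrix and yet be unable to produce its other entries. We ask how many hidden variables a faithful linear Gaussian DAG may need to produce the whole matrix. Chordal zero patterns are the only ones for which some number always suffices. For each of them we determine the exact worst case, disregarding a null set of matrices. It is the deficiency of a matching problem, can be computed in polynomial time, and is attained by a single DAG. The proof characterizes all families of column supports that can replace those of the sparse Cholesky factorization.
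\end{abstract}

\section{INTRODUCTION}

Marginal independencies are among the easiest features of a distribution to test, and they already constrain its causal structure. They can be recorded in a \emph{marginal independence graph}, which joins two variables when they are dependent. A DAG is \emph{faithful} to this graph if the joined pairs are exactly those with a common ancestor. \citet{Textor2015}, building on \citet{Pearl1994}, described all faithful DAGs on the observed variables and identified the largest ones, the sink orientations. They also showed that hidden variables can make up for the absence of such a DAG, and that minimizing their number is NP-hard.

A causal model, however, has to account for the values of the covariances as well as for their zeros. Consider Figure~\ref{fig:sun}a, the opening example of \citet{Textor2015}. Its only faithful DAG on six nodes (Figure~\ref{fig:sun}b) makes the three inner variables independent given the outer ones. Almost no normal distribution with this graph has that property. A hidden parent of the inner variables supplies the missing dimensions, but forces the product of their three partial covariances to be nonnegative. With two hidden parents, no constraint is left (Figure~\ref{fig:sun}c).

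This leads to our question. \emph{If we know only the marginal independence graph of a normal distribution, how many hidden variables must we be prepared to add in order to explain the distribution faithfully?} As is customary in arguments about faithfulness, we ignore a set of covariance matrices of measure zero.

\begin{figure}
\centering
\newcommand{\sunnodes}{%
\foreach \p/\w in {x/90,a/150,y/210,b/270,z/330,c/30}
 \node[circle,fill,inner sep=1.2pt] (\p) at (\w:1) {};}
\newcommand{\sunarcs}{%
\foreach \p/\q in {x/a,x/c,y/a,y/b,z/b,z/c}
 \draw[->,shorten >=1.5pt] (\p)--(\q);}
\begin{tikzpicture}
\sunnodes
\draw (x)--(a)--(y)--(b)--(z)--(c)--(x) (a)--(b)--(c)--(a);
\node at (0,-1.4) {(a)};
\end{tikzpicture}\qquad
\begin{tikzpicture}
\sunnodes\sunarcs
\node at (0,-1.4) {(b)};
\end{tikzpicture}\qquad
\begin{tikzpicture}
\sunnodes\sunarcs
\node[circle,draw,inner sep=1.2pt] (g) at (-.28,-.05) {};
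\node[circle,draw,inner sep=1.2pt] (h) at (.28,-.05) {};
\foreach \p in {g,h} \foreach \q in {a,b,c}
 \draw[->,shorten >=1.5pt] (\p)--(\q);
\node at (0,-1.4) {(c)};
\end{tikzpicture}
\caption{(a) A marginal independence graph. (b) A DAG that explains its zeros. (c) Two hidden variables (open circles) are needed to explain almost all covariance matrices with these zeros.}
\label{fig:sun}
\end{figure}

It is known when the answer is finite. \citet{Drton2010}, following \citet{Barber2008}, attach hidden variables to all cliques, and show that this produces every matrix precisely when the graph is chordal. \citet{Fox2015} extend the criterion to chain graphs. They also ask for the \emph{causality index} of a mixed graph, the least number of hidden variables with which one DAG reproduces its model without exception. This is the closest question to ours that we know of. Later work on faithful DAGs \citep{Wienoebst2020,Deligeorgaki2022} concerns the independencies alone.

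We answer our question for every graph. In Section~\ref{sec:blocks} we arrange the cliques into a forest of \emph{blocks}. Section~\ref{sec:factor} shows that, for a chordal graph, one independent source of variation per block is necessary and sufficient. The error terms of the observed variables provide some of these sources, and the sink orientation tells us which. The number of blocks left over is the answer (Theorem~\ref{thm:main}). It can be $n-O(\log n)$ for graphs on $n$ nodes whose zeros need no hidden variable at all. It equals the causality index for almost all chordal graphs, though not for all (Section~\ref{sec:examples}). Lastly, every graph has a faithful DAG that can approximate all others, but computing its least size is \#P-hard (Section~\ref{sec:general}).

\section{PRELIMINARIES}

Throughout, $\cU=(V,E)$ is an undirected graph with $n$ nodes and $m$ edges. We write $N(v)$ for the neighbors of $v$ and $\Bd(v)=N(v)\cup\{v\}$. Cliques are nonempty, and a \emph{$t$-clique} has $t$ nodes. If $\Bd(v)$ is a clique, we call $v$ \emph{simplicial} and $\Bd(v)$ a \emph{simplex}. A graph is \emph{chordal} if it has no induced cycle of length four or more. A chordal graph has a simplicial node and at most $n$ maximal cliques, which can be listed in polynomial time \citep{Golumbic1980}.

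We consider DAGs $\cG$ on $V\cup Q$, where $Q$ is a set of \emph{auxiliary} (hidden) nodes. Each node is its own ancestor. Let $D_\cG(x)$ be the set of descendants of $x$ that lie in $V$. Auxiliary nodes for which this set is empty have no effect, so we exclude them. The DAG is \emph{faithful} to $\cU$ if distinct $v,w\in V$ are adjacent in $\cU$ iff they have a common ancestor. Then every $D_\cG(x)$ is a clique. A transitive DAG is called a \emph{poset}. A graph that has a faithful DAG with $Q=\emptyset$ is a \emph{simple marginal independence graph} (SMIG). This holds iff each edge lies in a simplex \citep{Textor2015}.

Symmetric $V\times V$ matrices that vanish on the non-edges of $\cU$ form a space of dimension $n+m$. Open sets and null sets of matrices refer to this space. Its positive definite members form the set $M(\cU)$, whose closure $\Mbar(\cU)$ consists of the positive semidefinite members. Almost every matrix in $M(\cU)$ is nonzero on all edges.

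A DAG $\cG$ defines equations $X=BX+\varepsilon$, where $B_{xy}=0$ unless $y\to x$, and the errors are independent normal variables with positive variances. Let $M(\cG)$ be the set of resulting covariance matrices of $X_V$. We say that $\cG$ \emph{explains} these matrices.

\begin{definition}
The \emph{hidden number} $h(\cU)$ is the least $k$ such that almost every $\Sigma\in M(\cU)$ is explained by some DAG that is faithful to $\cU$ and has at most $k$ auxiliary nodes. If there is no such $k$, then $h(\cU)=\infty$.
\end{definition}

The DAG is allowed to depend on $\Sigma$. Faithfulness is essential, since a complete DAG produces any zeros by cancellation.

For $S\subseteq V$, let $\RR^S$ be the space of vectors in $\RR^V$ that vanish outside $S$. For a finite family $\cS=(S_j)$, possibly with repetitions, put
\[
R(\cS)=\Big\{\sum_j\lambda_j\lambda_j^\top:\lambda_j\in\RR^{S_j}\Big\}.
\]
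The trace of such a sum is $\sum_j\|\lambda_j\|^2$. Hence the map from the vectors to their sum is proper and takes closed sets to closed sets. In particular, $R(\cS)$ is closed. We write $R(\cG)$ when $\cS$ is the family of all $D_\cG(x)$.

\begin{lemma}\label{lem:columns}
Every $\Sigma\in M(\cG)$ has the form $\sum_{x\in V\cup Q}\lambda_x\lambda_x^\top$ with $\lambda_x\in\RR^{D_\cG(x)}$ for all $x$ and $\lambda_v(v)\neq0$ for all $v\in V$. If $\cG$ is a poset, then every matrix of this form is in $M(\cG)$, so the closure of $M(\cG)$ is $R(\cG)$.
\end{lemma}

\begin{proof}
For $\lambda_x$, take column $x$ of $(I-B)^{-1}=I+B+B^2+\cdots$, restrict it to $V$, and multiply by the standard deviation of $\varepsilon_x$.

Conversely, let $L$ be the square matrix on $V\cup Q$ whose rows in $V$ are given by the columns $\lambda_x$, and whose rows in $Q$ are those of the identity. Its diagonal part $\Delta$ is invertible, and $L_{xy}=0$ unless $y$ is an ancestor of $x$. So $L$ is triangular in a topological order, and $L^{-1}$ satisfies the same support condition. In a poset, $B=I-\Delta L^{-1}$ is therefore supported on the edges. Error covariance $\Delta^2$ gives $X$ the covariance matrix $LL^\top$.
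\end{proof}

Let $K(\cU)$ be the set of all finite sums of matrices $\lambda\lambda^\top$ with $\lambda$ supported in a clique. By Lemma~\ref{lem:columns}, $M(\cG)\subseteq K(\cU)$ for every faithful $\cG$. We rely on the following result; see also \citet[Theorem~2.1 and Corollary~3.2]{Drton2010}.

\begin{theorem}[\citealp{Agler1988}]\label{thm:agler}
The cone $K(\cU)\subseteq\Mbar(\cU)$ is closed, and it equals $\Mbar(\cU)$ iff $\cU$ is chordal.
\end{theorem}

If $\cU$ is not chordal, then $M(\cU)\setminus K(\cU)$ is thus open and nonempty, and $h(\cU)=\infty$.

\section{THE BLOCK FOREST}\label{sec:blocks}

This section introduces the combinatorial quantity that will turn out to equal $h(\cU)$. The definitions apply to all graphs.

\subsection{Blocks of Cliques}

\begin{definition}
Two $t$-cliques are \emph{linked} if their union is a clique. A \emph{block} of \emph{level} $t$ is a class of the equivalence relation on $t$-cliques generated by links. The block of a clique $S$ is denoted by $[S]$.
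\end{definition}

Blocks of level 1 correspond to connected components. In general, blocks correspond to the $q$-connected components of the clique complex in the sense of \citet{Atkin1972}, with $q=t-1$.

For $t\geq2$, all $(t-1)$-subsets of two linked $t$-cliques are linked to each other. So the $(t-1)$-subsets of the members of a block lie in a single block. Joining the two blocks gives a forest, whose roots have level 1 and whose leaves are the blocks $\{C\}$ of the maximal cliques $C$. We write $a\preceq b$ if $a$ lies on the path from $b$ to its root. For an $s$-clique $S$, there are exactly $s$ blocks $b\preceq[S]$, and the one of level $t$ contains all $t$-subsets of $S$. A set $A$ of blocks is an \emph{upper set} if $a\in A$ and $a\preceq b$ imply $b\in A$.

\begin{lemma}\label{lem:count}
A chordal graph has $n$ blocks, and their levels sum to $n+m$.
\end{lemma}

\begin{proof}
Let $v$ be simplicial with $d$ neighbors. By induction, it suffices to show that $\cU$ has one more block than $\cU-v$ at level $d+1$, and equally many at the other levels.

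The only clique of size above $d$ that contains $v$ is $\Bd(v)$. It is maximal and forms a block on its own. For $t\leq d$, fix a $t$-subset $T_0$ of $N(v)$. Send each $t$-clique containing $v$ to $T_0$, and every other $t$-clique to itself. Each clique is linked to its image. Linked cliques have linked images, because if one of them contains $v$, then both lie in $\Bd(v)$. Hence this map induces a bijection between the blocks of level $t$ in $\cU$ and in $\cU-v$.
\end{proof}

\subsection{Blocks and Sink Orientations}

Fix a linear order on $V$. The \emph{sink orientation} of $\cU$ \citep{Pearl1994,Textor2015} has an edge $v\to w$ if $\Bd(v)\subsetneq\Bd(w)$, or if $\Bd(v)=\Bd(w)$ and $v$ precedes $w$. It is a poset, whether or not $\cU$ is a SMIG. Let $D(v)$ consist of $v$ and its children. This is a clique, since $w,w'\in D(v)$ implies $w'\in\Bd(v)\subseteq\Bd(w)$.

The multiset of blocks $[D(v)]$ does not depend on the linear order. Indeed, let $Z$ be a class of nodes with equal boundaries, and let $P$ be the set of nodes whose boundaries strictly contain theirs. The sets $D(v)$ for $v\in Z$ are then subsets of the clique $Z\cup P$, with sizes $|P|+1,\dots,|P|+|Z|$.

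The maximality of sink orientations persists in the presence of auxiliary nodes, by the same argument as in \citet{Textor2015}.

\begin{lemma}\label{lem:sink}
If $\cG$ is faithful to $\cU$, then some sink orientation satisfies $D_\cG(v)\subseteq D(v)$ for all $v\in V$.
\end{lemma}

\begin{proof}
If $v$ is an ancestor of $w$, then any node sharing an ancestor with $v$ shares one with $w$. So $\Bd(v)\subseteq\Bd(w)$. Break ties by a topological order of $\cG$.
\end{proof}

\begin{definition}
A node $v$ can be \emph{matched} to a block $b$ if $b\preceq[D(v)]$. The \emph{deficiency} $\delta(\cU)$ is the number of blocks left unmatched by a maximum matching between nodes and blocks.
\end{definition}

Figure~\ref{fig:forest} gives an example. A set of blocks has the same possible partners as the upper set it generates. The deficiency form of Hall's theorem \citep{Ore1955} therefore reads
\begin{equation}\label{eq:hall}
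\delta(\cU)=\max_{A}\big(|A|-|\{v:[D(v)]\in A\}|\big),
\end{equation}
where $A$ ranges over all upper sets, including the empty one.

\begin{figure}
\centering
\begin{tikzpicture}[xscale=1.45,yscale=.8,font=\small]
\foreach \t in {1,...,5} \node (k\t) at (\t,0) {$\kappa_{\t}$};
\node (a) at (2,1) {$\{2,7\}$};
\node (b) at (2,-1) {$\{3,8\}$};
\node (c) at (3,-1) {$\{4,5,9\}$};
\node (d) at (4,1) {$\{1,2,3,6\}$};
\draw (k1)--(k2)--(k3)--(k4)--(k5)
 (k1)--(a) (k1)--(b) (k2)--(c) (k3)--(d);
\end{tikzpicture}
\caption{The block forest of the graph with a clique $C=\{1,\dots,5\}$ and four more nodes with $N(6)=\{1,2,3\}$, $N(7)=\{2\}$, $N(8)=\{3\}$, $N(9)=\{4,5\}$. Block $\kappa_t$ contains the $t$-subsets of $C$. Nodes $6,\dots,9$ are matched to their simplexes, and $D(5)=\{5\}$, $D(4)=\{4,5\}$, $D(1)=\{1,2,3\}$ serve $\kappa_1,\kappa_2,\kappa_3$. No node can serve $\kappa_4$ or $\kappa_5$, so $\delta=2$.}
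\label{fig:forest}
\end{figure}

\section{FACTORING COVARIANCE MATRICES}\label{sec:factor}

By Lemma~\ref{lem:columns}, a DAG prescribes the column supports in a factorization $\Sigma=\Lambda\Lambda^\top$. For chordal graphs, the supports of a Cholesky factor without fill always work. A sink orientation may offer quite different ones, however. We now determine all families of cliques that work.

\subsection{One Column per Block Suffices}

A \emph{transversal} $\cT=(T_b)$ selects one clique $T_b$ from each block $b$. We will use a plane rotation in the following form.

\begin{itemize}
\item[$(*)$] For $\lambda,\mu\in\RR^S$ and $u\in S$, there are $\lambda',\mu'\in\RR^S$ with $\lambda'(u)=0$ and $\lambda\lambda^\top+\mu\mu^\top=\lambda'\lambda'^\top+\mu'\mu'^\top$.
\end{itemize}

To see this, take $\lambda'=\lambda\cos\theta-\mu\sin\theta$ and $\mu'=\lambda\sin\theta+\mu\cos\theta$ for a suitable $\theta$. Such rotations let us move a column anywhere within its block.

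\begin{lemma}\label{lem:exchange}
For any graph, $R(\cT)$ is the same for all transversals $\cT$.
\end{lemma}

\begin{proof}
Let $R_b=R((T_c)_{c\succeq b})$. We show by induction from the leaves that $R_b$ does not depend on $\cT$. Summing over the roots then proves the lemma.

Let $b$ have level $t$, and let $b_1,\dots,b_k$ be its neighbors of level $t+1$. We have
\[
R_b=\{\lambda\lambda^\top:\lambda\in\RR^{T_b}\}+R_{b_1}+\dots+R_{b_k},
\]
so by induction $R_b$ can depend only on $T_b$. Linked cliques can be turned into each other by exchanging one node at a time within their union. It is thus enough to compare two choices $T,T'\in b$ for which $S=T\cup T'$ is a $(t+1)$-clique.

Now $[S]=b_i$ for some $i$. By induction, we may describe $R_{b_i}$ using $S$ as the representative of $b_i$. Apply $(*)$ to the column $\lambda\in\RR^T$ of $b$, the column $\mu\in\RR^S$ of $b_i$, and the node $u\in S\setminus T'$. This gives $\lambda'\in\RR^{T'}$ and $\mu'\in\RR^S$ without changing the sum. So every matrix obtained with $T$ is obtained with $T'$. The converse follows by symmetry.
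\end{proof}

The next step adapts the convexity proof of \citet[Theorem~2.1]{Drton2010}, who use one column for every clique.

\begin{theorem}\label{thm:transversal}
For any graph $\cU$ and any transversal $\cT$, we have $R(\cT)=K(\cU)$.
\end{theorem}

\begin{proof}
Write $R=R(\cT)$. Since $0\in R\subseteq K(\cU)$, it suffices to show that $\Sigma+\lambda\lambda^\top\in R$ whenever $\Sigma\in R$ and $\lambda$ is supported in a clique. We use induction on the size of the support $S$ of $\lambda$. The case $\lambda=0$ is trivial. Otherwise, Lemma~\ref{lem:exchange} lets us represent $\Sigma$ with a transversal that contains $S$. Let $\mu$ be the column on $S$, and apply $(*)$ with any $u\in S$. We obtain $\Sigma+\lambda\lambda^\top=\Sigma'+\lambda'\lambda'^\top$, where $\Sigma'\in R$ and $\lambda'$ has smaller support.
\end{proof}

\subsection{General Position and Uniqueness}

For the rest of this section, $\cU$ is chordal. Let $L(\cT)$ be the space of matrices $\Lambda$ with one column $\lambda_b\in\RR^{T_b}$ per block. By Lemma~\ref{lem:count}, these matrices are square and $L(\cT)$ has dimension $n+m$. We call $\Lambda\in L(\cT)$ a \emph{factor} of $\Lambda\Lambda^\top$.

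\begin{corollary}\label{cor:generic}
Every $\Sigma\in\Mbar(\cU)$ has a factor in $L(\cT)$. If $p$ is a nonzero polynomial on $L(\cT)$, then for $\Sigma$ outside a closed null set, all its factors satisfy $p(\Lambda)\neq0$.
\end{corollary}

\begin{proof}
Existence follows from Theorems~\ref{thm:agler} and~\ref{thm:transversal}. The map $\Lambda\mapsto\Lambda\Lambda^\top$ is a proper polynomial map between spaces of equal dimension. It therefore sends the closed null set $\{p=0\}$ to a closed null set.
\end{proof}

Call $\Lambda\in L(\cT)$ \emph{general} if it is invertible and, for every clique $S$, the columns $\lambda_b$ with $b\not\preceq[S]$ span a complement of $\RR^S$.

\begin{lemma}\label{lem:general}
All $\Lambda\in L(\cT)$ outside the zero set of a nonzero polynomial are general.
\end{lemma}

\begin{proof}
The identity matrix has a factor, so $\det\Lambda$ is a nonzero polynomial. The condition for $S$ says that the minor with rows $V\setminus S$ and columns $b\not\preceq[S]$ is nonzero. We show that this minor does not vanish identically.

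Form a transversal $\cT'$ by replacing $T_b$ with a subset of $S$ for each of the $|S|$ blocks $b\preceq[S]$. The identity has a factor $\Lambda'\in L(\cT')$, which is invertible. Its columns with $b\preceq[S]$ form a basis of $\RR^S$, so the other columns span a complement. Those other columns are also admissible in $L(\cT)$, as required. The product of the determinant and all these minors is the desired polynomial.
\end{proof}

It follows that factors can be computed by solving $n$ linear systems. For complete graphs, this is the sequential orthogonalization that \citet{Rubio2010} use for exactly identified structural vector autoregressions.

\begin{theorem}\label{thm:unique}
Almost every $\Sigma\in M(\cU)$ has exactly one factor in $L(\cT)$, up to the signs of the columns. Starting from the roots, $\pm\lambda_b\in\RR^{T_b}$ is determined by
\[
\lambda_a^\top\Sigma^{-1}\lambda_b=0\ \ (a\prec b),\qquad \lambda_b^\top\Sigma^{-1}\lambda_b=1 .
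\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:generic} and Lemma~\ref{lem:general}, we may assume that all factors of $\Sigma$ are general. Any factor satisfies $\Lambda^\top\Sigma^{-1}\Lambda=I$, and hence the equations. For a root, $\RR^{T_b}$ is a line. Otherwise, remove one node from $T_b$ to get a clique $S$. The solutions in $\RR^V$ of the linear equations are spanned by the columns $\lambda_c$ with $c\not\preceq[S]$. They form a complement of $\RR^S$, which meets $\RR^{T_b}$ in a line. In both cases, the last equation fixes $\lambda_b$ up to sign.
\end{proof}

\subsection{One Column per Block Is Necessary}

General factors also provide matrices that are hard to explain.

\begin{lemma}\label{lem:witness}
For each upper set $A$ there is a matrix $\Sigma_A\in\Mbar(\cU)$ with the following property. If $\cS=(S_j)$ is a family of cliques and $\Sigma_A\in R(\cS)$, then $[S_j]\in A$ for at least $|A|$ indices $j$.
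\end{lemma}

\begin{proof}
Take a general $\Lambda$ and put $\Sigma_A=\sum_{b\in A}\lambda_b\lambda_b^\top$. Its range $W$ is the span of these columns and has dimension $|A|$. If $\Sigma_A=\sum_j\mu_j\mu_j^\top$ with $\mu_j\in\RR^{S_j}$, then the $\mu_j$ lie in $W$ and span it. Suppose $[S_j]\notin A$. As $A$ is an upper set, it contains no block $b\preceq[S_j]$. Thus $W\cap\RR^{S_j}=\{0\}$, and $\mu_j=0$.
\end{proof}

\begin{theorem}\label{thm:supports}
Let $\cU$ be chordal and let $\cS=(S_j)$ be a family of cliques. Then $R(\cS)=\Mbar(\cU)$ iff the blocks can be assigned distinct indices $j(b)$ with $b\preceq[S_{j(b)}]$.
\end{theorem}

\begin{proof}
Given such indices, choose $T_b\in b$ inside $S_{j(b)}$, apply Corollary~\ref{cor:generic}, and set the unused columns to zero. Conversely, if $R(\cS)=\Mbar(\cU)$, then Lemma~\ref{lem:witness} gives Hall's condition for all upper sets, and hence for all sets of blocks.
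\end{proof}

\section{FINDING SMALLEST EXPLANATIONS}

We now translate these results back into DAGs. One difficulty remains: an error term must have a nonzero effect on its own variable. This is where a null set is lost.

\subsection{Posets That Explain Almost Everything}

\begin{theorem}\label{thm:posets}
Let $\cG$ be a poset faithful to a chordal graph $\cU$. Then $\cG$ explains almost every matrix in $M(\cU)$ iff the blocks can be assigned distinct nodes $x_b\in V\cup Q$ with $b\preceq[D_\cG(x_b)]$.
\end{theorem}

\begin{proof}
If $\cG$ explains almost every matrix, then the closed set $R(\cG)$ equals $\Mbar(\cU)$, and Theorem~\ref{thm:supports} applies.

Conversely, choose $T_b\in b$ inside $D_\cG(x_b)$, with $x_b\in T_b$ whenever $x_b\in V$. Let $p(\Lambda)$ be the product of the entries $\lambda_b(x_b)$ with $x_b\in V$, and let $Z$ be the closed null set from Corollary~\ref{cor:generic}. Put $J=\sum_v e_ve_v^\top$, where $v$ ranges over the unassigned nodes of $V$ and $e_v$ is a unit vector.

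Take $\Sigma$ in the open set $M(\cU)\setminus Z$. For small $\eta>0$, the matrix $\Sigma-\eta J$ lies in this set too, so it has a factor with $p(\Lambda)\neq0$. Give the column $\lambda_b$ to $x_b$, the column $\sqrt{\eta}\,e_v$ to each unassigned $v\in V$, and zero to each unassigned auxiliary node. Lemma~\ref{lem:columns} shows that $\Sigma\in M(\cG)$.
\end{proof}

\subsection{An Optimal Poset}

The algorithm in Figure~\ref{fig:algo} extends a sink orientation until every block has a node.

\begin{figure}[ht]
\begin{algorithmic}
\Function{Explain}{$\cU$}
\State $\cG\gets$ a sink orientation of $\cU$
\For{all blocks $b$, by decreasing level}
 \If{some unused $v\in V$ has $b\preceq[D(v)]$}
  \State $x_b\gets v$; mark $v$ as used
 \Else
  \State $C\gets$ a maximal clique with $b\preceq[C]$
  \State add a new source $x_b$ with children $C$
 \EndIf
\EndFor
\State \Return $\cG$
\EndFunction
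\end{algorithmic}
\caption{Construction of a faithful poset with $\delta(\cU)$ auxiliary nodes.}
\label{fig:algo}
\end{figure}

\begin{proposition}\label{prop:algo}
For any graph $\cU$, \textsc{Explain} returns a faithful poset with $\delta(\cU)$ auxiliary nodes, in which the nodes $x_b$ are distinct and satisfy $b\preceq[D_\cG(x_b)]$. On chordal graphs it runs in polynomial time.
\end{proposition}

\begin{proof}
The claim about the $x_b$ holds by construction. If $v$ lies in a maximal clique $C$ and $v\to w$, then $C\subseteq\Bd(v)\subseteq\Bd(w)$, so $w\in C$. Hence $\cG$ is transitive and all sets $D_\cG(x)$ are cliques. Every maximal clique $C$ equals $D_\cG(x_{[C]})$, because $[C]=\{C\}$ is a leaf. Thus $\cG$ is faithful.

Let $k$ be the number of auxiliary nodes. The algorithm builds a matching, so $k\geq\delta(\cU)$. Let $A$ be the upper set generated by the $k$ blocks that receive auxiliary nodes. Suppose $[D(v)]\in A$, so that $a\preceq[D(v)]$ for one of these $k$ blocks. When $a$ was processed, $v$ had already been used by a block $b$ of at least the same level. Both blocks lie on the path from $[D(v)]$ to its root, so $a\preceq b$ and $b\in A$. Conversely, a node $v$ used by a block of $A$ has $[D(v)]\in A$. Therefore $|A|-|\{v:[D(v)]\in A\}|=k$, and \eqref{eq:hall} gives $k\leq\delta(\cU)$.

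To find the blocks of level $t$, take the maximal cliques with at least $t$ nodes, and join two of them if they share at least $t$ nodes. The blocks correspond to the components of this graph. For chordal $\cU$, this takes polynomial time.
\end{proof}

Our main result says that this one poset cannot be improved upon, even if we may choose the DAG after seeing the covariance matrix.

\begin{theorem}\label{thm:main}
Every chordal graph satisfies $h(\cU)=\delta(\cU)$. More precisely:
\begin{enumerate}
\item[(1)] The poset returned by \textsc{Explain} explains almost every matrix in $M(\cU)$.
\item[(2)] There is a nonempty open set of matrices in $M(\cU)$, none of which is explained by any faithful DAG with fewer than $\delta(\cU)$ auxiliary nodes.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Proposition~\ref{prop:algo} and Theorem~\ref{thm:posets}.

For (2), let $A$ attain the maximum in \eqref{eq:hall}, and let $\cG$ be any faithful DAG with $|Q|<\delta(\cU)$. For the sink orientation of Lemma~\ref{lem:sink}, $[D_\cG(v)]\in A$ implies $[D(v)]\in A$. The number of $v$ with the latter property is the same for all sink orientations. So the number of nodes $x$ with $[D_\cG(x)]\in A$ is at most
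\[
|Q|+|\{v:[D(v)]\in A\}|<|A| .
\]
By Lemma~\ref{lem:witness}, $\Sigma_A\notin R(\cG)$. Up to renaming auxiliary nodes, there are finitely many such DAGs, and each $R(\cG)$ is closed and contains $M(\cG)$. Hence some open neighborhood of $\Sigma_A$ avoids all their models. This neighborhood meets $M(\cU)$, as it contains $\Sigma_A+\eta I$ for small $\eta>0$.
\end{proof}

The parameters in part (1) are explicit: Theorem~\ref{thm:unique} gives the columns, and the proof of Lemma~\ref{lem:columns} turns them into edge coefficients.

\section{EXAMPLE APPLICATIONS}\label{sec:examples}

We now evaluate the formula on some families of graphs, and compare it with the two other ways of counting hidden variables mentioned in the introduction.

\subsection{Two Classical Cases}

Attach a pendant node to each node of an $r$-clique, where $r\geq2$. The pendant nodes are matched to their edges, and the clique nodes compete for the single root. So $h(\cU)=r-1$. This mirrors the old observation that factor analysis of $r$ variables can require $r-1$ factors \citep[see][]{Ning2015}.

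Next, divide a clique into two nonempty groups of sizes $r\leq s$, and give each group one additional common neighbor. The clique contributes a path of $r+s$ blocks. The larger group serves its first $s$ levels, and no node serves the others. So $h(\cU)=r$, the number of hidden variables needed for an arbitrary cross-covariance between the groups \citep{Wegelin2006}.

\subsection{Hidden Variables Behind SMIGs}

The zeros of a SMIG can be explained without auxiliary nodes. How much does that tell us about $h(\cU)$?

A graph is \emph{split} if its nodes can be partitioned into a clique $C$ and an independent set $Y$. Split graphs are chordal. Call such a graph \emph{spread} if $|C|\geq2$ and the sets $N(v)\cap Y$ for $v\in C$ are pairwise intersecting and pairwise incomparable. Figure~\ref{fig:sun}a is an example.

\begin{lemma}\label{lem:spread}
A spread graph is a SMIG with $h(\cU)=|C|-1$.
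\end{lemma}

\begin{proof}
Every edge lies in a simplex $\Bd(y)$ with $y\in Y$. Each $v\in C$ has at least two neighbors in $Y$. Together with incomparability, this gives $D(v)=\{v\}$ for $v\in C$ and $D(y)=\Bd(y)$ for $y\in Y$. The nodes of $Y$ can be matched to their simplexes, whereas those of $C$ compete for one root. A maximum matching thus has size $|Y|+1$, and there are $n$ blocks.
\end{proof}

\begin{theorem}\label{thm:smig}
(1) The largest hidden number of a chordal SMIG on $n$ nodes is $n-\log_2n+O(\log\log n)$.
(2) As $n\to\infty$, almost all labelled chordal graphs are spread, and hence SMIGs, with hidden number $(\frac12+o(1))n$.
\end{theorem}

\begin{proof}
(1) Choose the least $s$ with $\binom{s}{\lfloor s/2\rfloor+1}\geq n$, so that $s=\log_2n+O(\log\log n)$. Take $|Y|=s$, and give the $n-s$ clique nodes distinct neighborhoods in $Y$ of size $\lfloor s/2\rfloor+1$. For large $n$ this graph is spread, with hidden number $n-s-1$.

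Conversely, consider a chordal SMIG with $s$ simplexes. Each simplex equals $D(v)$ for its first simplicial node, which gives a matching of size $s$. Also, every $\Bd(v)$ is a union of simplexes, so at least $n/2^s$ nodes have the same boundary. Their sets $D(v)$ have different sizes and so lie in different blocks. A maximum matching therefore has size at least $\max(s,n/2^s)\geq\log_2n-\log_2\log_2n$.

(2) The fraction of labelled chordal graphs that are split tends to 1 \citep{Bender1985}. Choose uniformly a split graph together with a partition $(C,Y)$. There are $\binom nr2^{r(n-r)}$ choices with $|C|=r$, so $|r-n/2|>n^{2/3}$ has exponentially small probability. Given the partition, the edges between $C$ and $Y$ are independent fair coin flips. For $r\geq2$, the graph then fails to be spread with probability at most $2n^2(3/4)^{|Y|}$.

Finally, a graph has at most $(n+1)^2$ such partitions, since any two satisfy $|C\cap Y'|\leq1$ and $|C'\cap Y|\leq1$. The exceptional probability thus remains exponentially small for a uniform split graph.
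\end{proof}

\subsection{The Exceptional Matrices}

In our notation, the causality index of \citet{Fox2015} is the least number of auxiliary nodes in a DAG with $M(\cG)=M(\cU)$. Such a DAG is faithful, as one sees by choosing positive edge coefficients and by Lemma~\ref{lem:columns}. So the index is at least $h(\cU)$.

\begin{proposition}\label{prop:index}
The causality index equals $h(\cU)$ for spread graphs, and hence for almost all chordal graphs. It exceeds $h(\cU)$ for the graph in Figure~\ref{fig:forest}.
\end{proposition}

\begin{proof}
For a spread graph, add to the sink orientation $|C|-1$ sources whose children form a maximal clique containing $C$. This is a faithful poset. Order $Y$ before $C$, and let $J$ be the diagonal indicator matrix of all nodes of $C$ but the last. For any $\Sigma\in M(\cU)$ and small $\eta>0$, the Cholesky factor of $\Sigma-\eta J$ has positive diagonal. Its column for $y\in Y$ is supported in $\Bd(y)$, and the others are supported in $C$. Let the nodes of $Y$ and the last node of $C$ keep their columns. Give the remaining columns to the sources, and give $\sqrt\eta\,e_v$ to each remaining $v\in C$. By Lemma~\ref{lem:columns}, the poset explains $\Sigma$.

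Now suppose that the graph in Figure~\ref{fig:forest} has $M(\cG)=M(\cU)$ for a DAG with two auxiliary nodes $q,q'$. By Theorem~\ref{thm:supports} and Lemma~\ref{lem:sink}, these nodes serve $\kappa_4$ and $\kappa_5$. So $D_\cG(q)$ and $D_\cG(q')$ lie in $C$. Let $\Sigma$ have diagonal entries $3$ and
\[
\sigma_{23}=-1,\qquad\sigma_{24}=\sigma_{34}=\sigma_{15}=1,
\]
with all other pairs uncorrelated. It is strictly diagonally dominant and so lies in $M(\cU)$. Write it as in Lemma~\ref{lem:columns}.

By Lemma~\ref{lem:sink}, each node $y\in\{6,\dots,9\}$ occurs only in its own column. As $y$ is uncorrelated with all other nodes, $\lambda_y$ is a multiple of $e_y$. The columns $\lambda_2,\dots,\lambda_5$ affect only the diagonal and $\sigma_{45}$. Thus the vectors $g_i=(\lambda_q(i),\lambda_{q'}(i),\lambda_1(i))\in\RR^3$ satisfy $g_i\cdot g_j=\sigma_{ij}$ for all distinct $i,j\in C$, except possibly for the pair $\{4,5\}$.

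If $g_2$ and $g_3$ were linearly dependent, then $g_2\cdot g_4=g_3\cdot g_4=1$ would make them equal, contradicting $g_2\cdot g_3=-1$. So they span a plane. Both $g_1$ and $g_5$ are orthogonal to it and $g_1\cdot g_5=1$, so they are nonzero multiples of each other. But $\lambda_1(5)=0$ and $\lambda_1(1)\neq0$, a contradiction.
\end{proof}

The word ``almost'' therefore cannot be removed from Theorem~\ref{thm:main}. The exceptional matrices are still limits of explained ones.

\section{GRAPHS THAT ARE NOT CHORDAL}\label{sec:general}

When $\cU$ is not chordal, some matrices have no faithful explanation. We can still look for a DAG that does as well as all others, as sink orientations do among the faithful DAGs without auxiliary nodes.

\begin{definition}
A DAG $\cG$ faithful to $\cU$ is \emph{universal} if the closure of $M(\cG)$ contains $M(\cG')$ for every faithful $\cG'$, with any number of auxiliary nodes. Let $u(\cU)$ be the least number of auxiliary nodes in a universal DAG.
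\end{definition}

\begin{theorem}
If $\cU$ has $c$ maximal cliques, then $c-n\leq u(\cU)\leq\delta(\cU)$. For chordal graphs, $u(\cU)=\delta(\cU)$. For arbitrary graphs, computing $u(\cU)$ is \#P-hard.
\end{theorem}

\begin{proof}
Let $\cG$ be the output of \textsc{Explain}. The sets $D_\cG(x_b)$ contain a transversal. By Lemma~\ref{lem:columns} and Theorem~\ref{thm:transversal}, the closure of $M(\cG)$ is $K(\cU)$. So $\cG$ is universal and $u(\cU)\leq\delta(\cU)$.

It also follows that every universal $\cG'$ has $R(\cG')=K(\cU)$. For chordal graphs, the proof of Theorem~\ref{thm:main}(2) shows that this takes $\delta(\cU)$ auxiliary nodes. In any graph, let $\lambda$ be the indicator vector of a maximal clique $C$. All columns in a representation of $\lambda\lambda^\top$ are multiples of $\lambda$, so $C=D_{\cG'}(x)$ for some $x$. Hence $u(\cU)\geq c-n$.

For hardness, we reduce from counting the independent sets of a graph $H$, which is \#P-hard \citep{Provan1983}. Let $H$ have $k$ nodes and $z$ independent sets. Add $r=k+5$ isolated nodes, and put $s=k+r$. Let $\cU$ have nodes $a_i,b_i$ for $1\leq i\leq s$. Its only non-edges are the pairs $a_ib_i$, and the pairs $a_ia_j$ with $ij$ an edge of $H$.

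The maximal cliques of $\cU$ are the sets $\{a_i:i\in Y\}\cup\{b_i:i\notin Y\}$, where $Y$ is independent in the enlarged graph. There are $2^rz$ of them, all of size $s$. Removing the elements of $Y$ one at a time connects each of them to $\{b_1,\dots,b_s\}$ through intersections of size $s-1$. So there is exactly one block at each level below $s$, and
\[
2^rz-2s\leq u(\cU)\leq2^rz+s-1 .
\]
Since $2^r>4s$, the integer nearest to $u(\cU)/2^r$ is $z$.
\end{proof}

\section{DISCUSSION}

How many hidden variables may be needed to explain a normal distribution faithfully, given its marginal independence graph? For chordal graphs, we have found that each block of cliques needs its own source of variation, and that the sink orientation determines how many of these sources the observed variables can supply. The difference is a matching deficiency, and one efficiently constructible poset attains it.

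This number can be far from the one obtained by considering the zeros alone. Almost every chordal graph passes the SMIG test, yet an open set of its covariance matrices requires about $n/2$ hidden variables. Passing that test thus says little about causal sufficiency. The reason for the hidden variables can instead lie in inequalities, such as the sign condition in our first example, which a dimension count does not detect.

Our results concern linear models and the worst case over sets of positive measure. A particular covariance matrix may need far fewer hidden variables, and we have not given a method to minimize their number for a given matrix. We also leave open the exact causality index of the chordal graphs not covered by Proposition~\ref{prop:index}. The example there suggests that it depends on how the sets $D(v)$ intersect, which the block forest does not record.

\end{document}
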